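# HOW MUCH CAN MOMENTUM HELP? THE EXACT RATE OF LINEAR STOCHASTIC APPROXIMATION IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether momentum helps under noise is usually decided by comparing two particular recursions. We determine what the best of all algorithms can do. For large random linear systems of least squares or temporal difference type, a sample with signal-to-noise ratio $v$ is worth exactly a factor $(1+q^2v)/(1+v)$ in the squared residual, where $q$ is the optimal noiseless convergence factor. No adaptive or randomized algorithm beats the product of these factors by more than a constant independent of the number of samples. A relaxed form of Polyak's heavy ball attains the product. This gives the optimal sample complexity with exact constants in both the bias and the variance term, and the exact optimal rate of mini-batch gradient methods for Gaussian regression with a Wishart covariance. The lower bound extends to every convex set of complex eigenvalues, where it gives the right rate up to a universal constant. For contractions the rate is again exact, and it is attained without momentum.

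## 1 Introduction

Linear stochastic approximation (SA) solves $A\theta=b$ from noisy values of the residual. At time $t=0,1,\dots$ one picks $\theta_t\in\mathbb R^d$ and observes $y_t=r_t+M_{t+1}$, where $r_t=b-A\theta_t$ and $M_{t+1}$ is noise. The two classical recursions are

$$\theta_{t+1}=\theta_t+\alpha_ty_t \tag{1}$$

and the heavy ball method of Polyak [1964],

$$\theta_{t+1}=\theta_t+\alpha_ty_t+\beta_t(\theta_t-\theta_{t-1}). \tag{2}$$

Ganesh, Deb, Thoppe and Budhiraja [2021] compare their sample complexities, counting bias and variance together. For constant parameters and real eigenvalues, they show that persistent noise removes the advantage of (2) at high accuracy. They leave open the finite-time effect of varying parameters, averaging, other kinds of momentum, and complex eigenvalues. All of these are parts of one question: how fast can *any* algorithm solve the problem, and does the fastest one use momentum?

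We answer this question in high dimension. Let $v$ be the ratio of $\|r_t\|^2$ to the noise variance. The best sustainable reduction of the squared residual per sample is

$$\frac{1+q^2v}{1+v}. \tag{3}$$

At $v=\infty$ this is the Krylov rate $q^2$. At $q=0$ it is Shannon's limit $1/(1+v)$ for a Gaussian channel. The factor (3) is attained by

$$\theta_{t+1}=\theta_t+\alpha_t(y_t+\eta p_t),\qquad p_{t+1}=(1-\alpha_t)p_t+\alpha_t(y_t+\eta p_t),\qquad\theta_0=p_0=0, \tag{4}$$

with $\alpha_t=v/(1+v)$. When $\alpha_t=1$, this is the heavy ball method with its optimal noiseless parameters. Under noise, the whole state $(\theta,p)$ moves a fraction $\alpha_t$ of the way towards that update. We call (4) the *relaxed heavy ball*.

### 1.1 Key Contributions

- **Upper bound:** We compute the limiting error of (4) at every step (Theorem 3.1). The driving matrix need not be symmetric.
- **Lower bound:** We prove a matching bound for all algorithms, for any dependence of the noise level on the iterate (Theorem 3.2). Under relative noise, the two bounds on the error differ by a factor less than two at every step.
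- **Sample complexity:** We obtain the exact constants of the bias term, the variance term and the cumulative error (Theorem 3.3). These results also hold for the true sampling noise of streaming Gaussian regression (Corollary 3.4).
- **Complex eigenvalues:** The lower bound holds for every convex spectral set, and an explicit momentum scheme matches its rate up to a universal constant. For contractions, (1) has exactly the optimal rate (Theorem 3.5).

## 2 Related Work

Yuan et al. [2016], Kidambi et al. [2018] and Paquette and Paquette [2021] also find that (2) gains little when the noise is strong. Other momentum schemes do gain [Jain et al., 2018]. If the noise variance is $\sigma^2\|r_t\|^2$ and $A$ is symmetric with condition number $\kappa$, Vaswani et al. [2019] obtain the rate $1-1/((1+\sigma^2)\sqrt\kappa)$. Morwani et al. [2026] study the role of batch size for particular momentum methods. These works analyze given families of recursions. Scheme (4) belongs to one such family, the quasi-hyperbolic momentum of Ma and Yarats [2019]. What is new here is its tuning and its optimality among all algorithms.

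Exact results are known without noise. Pedregosa and Scieur [2020] derive optimal polynomial methods for Wishart matrices, and Paquette and Trogdon [2023] compute the limiting error of MINRES. Theorem 3.2 reduces to the latter formula when the noise vanishes. Noiseless lower bounds for randomized algorithms appear in Braverman et al. [2020], Chewi et al. [2024] and Dereziński et al. [2026]. At the other extreme, when $A$ is known, the factor $1/(1+v)$ underlies the feedback code of Schalkwijk and Kailath [1966].

Our use of rotation invariance follows Chewi et al. [2024]. Celentano et al. [2020] give a related reduction for estimation problems. The determinant identity at the centre of our proof was suggested by Bode's sensitivity integral and by minimum entropy control [Mustafa and Glover, 1990]. Designing iterations by conformal maps is classical [Eiermann et al., 1985], and Yarotsky [2025] uses it to balance acceleration against sampling noise.

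## 3 Main Results

An *algorithm* chooses $\theta_t$ as any measurable function of $y_0,\dots,y_{t-1}$ and an independent random seed. It may know the distribution of the problem, and its memory and computation are unrestricted. After $n$ samples, $\theta_n$ is its output. All limits are taken as $d\to\infty$ with $n$ fixed.

### 3.1 Upper bound on the residual

**Assumption 1.** $A=N^{-1}X(X-\gamma X')^T$, where $\gamma\ge0$ and $X,X'$ are independent $d\times N$ matrices with i.i.d. standard normal entries. Moreover $d/N\to\eta>0$ and $q:=\sqrt{\eta(1+\gamma^2)}<1$.

**Assumption 2.** $b\sim\mathcal N(0,\Lambda I/d)$ and $M_{t+1}=\sqrt{K_t}\,\xi_t$ with $\xi_t\sim\mathcal N(0,I/d)$. The variables $A,b,\xi_0,\xi_1,\dots$ are independent. The level $K_t\ge0$ is a measurable function of $(t,A,b,\theta_t)$, unchanged under $(A,b,\theta_t)\mapsto(OAO^T,Ob,O\theta_t)$ for orthogonal $O$.

**Assumption 3.** $K_t=K+\sigma^2\|r_t\|^2$ for constants $K,\sigma\ge0$.

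**Remark 1.** (Discussion on the assumptions): For $\gamma=0$, $A$ is a Wishart matrix, with limiting condition number $\kappa=(1+q)^2/(1-q)^2$. For $\gamma>0$, it is the non-symmetric temporal difference matrix $N^{-1}\sum_i\phi_i(\phi_i-\gamma\phi_i')^T$ with independent Gaussian features. Assumption 2 includes the level $K(1+\|\theta_t-\theta^*\|^2)$ of Ganesh et al. [2021], where $\theta^*=A^{-1}b$. Assumption 3 is its analogue for the residual.

The accumulated worth of the first $n$ samples is

$$\Pi_n=\prod_{t<n}\frac{K_t+\|r_t\|^2}{K_t+q^2\|r_t\|^2}.$$

The step-sizes come from a deterministic recursion. Set $e_0=\Lambda$ and

$$k_t=K+\sigma^2e_t,\qquad \alpha_t=\frac{e_t}{k_t+e_t},\qquad e_{t+1}=e_t\,\frac{k_t+q^2e_t}{k_t+e_t}. \tag{5}$$

With $c_t=(1+q^2)k_t+q^2e_t$, define

$$\bar e_n=\Big(\frac1\Lambda+\sum_{t<n}\frac1{c_t}\Big)^{-1},\qquad \bar\theta_n=\bar e_n\sum_{t<n}\frac{\theta_t+y_t+\eta p_t}{c_t}.$$

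**Theorem 3.1.** Suppose Assumptions 1–3 hold, and run (4) with the step-sizes (5). For every $n$, in probability,

$$\|r_n\|^2\to e_n,\qquad \Pi_n\to\frac{\Lambda}{e_n},\qquad \|b-A\bar\theta_n\|^2\to\bar e_n\le(1+q^2)\,\frac{(1-q^2)\Lambda}{\Lambda/e_n-q^2}.$$

*Proof.* See Appendix B.2. ∎

### 3.2 Lower bound on the residual

**Theorem 3.2.** Suppose Assumptions 1 and 2 hold, and fix $n$ and $\delta>0$. With probability tending to one, uniformly over all algorithms,

$$\|r_n\|^2\ge(1-\delta)\,\frac{(1-q^2)\Lambda}{\Pi_n-q^2}. \tag{6}$$

*Proof.* See Appendix B.3. ∎

**Remark 2.** In (6), $\Pi_n$ is evaluated along the algorithm's own trajectory. The theorem covers all step-size and momentum schedules, Nesterov's method, averaging, restarts and quasi-Newton methods.

### 3.3 Sample complexity

Let $n^*(\epsilon)$ be the least $n$ such that, for all large $d$, some algorithm has $\|r_n\|^2\le\epsilon$ with probability at least $1/2$. Put

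$$\varrho=\frac{q^2+\sigma^2}{1+\sigma^2}=1-\frac{1-q^2}{1+\sigma^2}.$$

**Theorem 3.3.** Suppose Assumptions 1–3 hold. The implied constants below depend only on $q$ and $\sigma$.

(i) Let $K=0$ and $E_n=(1-q^2)\Lambda/(\varrho^{-n}-q^2)$. The best limiting error after $n$ samples lies between $E_n$ and $(1+q^2)E_n$. In particular, for $\epsilon\le\Lambda$,

$$n^*(\epsilon)=\frac{\log(\Lambda/\epsilon)}{\log(1/\varrho)}+O(1).$$

(ii) Let $\sigma>0$ and $0<\epsilon\le K\le\Lambda$. Then

$$n^*(\epsilon)=\frac{\log(\Lambda/K)}{\log(1/\varrho)}+\frac K\epsilon+O\big((K/\epsilon)^{2/3}\big),$$

and this is attained by averaging the iterates of (4) with suitable step-sizes.

(iii) Let $K>0$. For every algorithm, with probability tending to one,

$$\sum_{t<n}\|r_t\|^2\ge\frac K{1-q^2}\log\Big(1+\frac{(1-q^2)^2\Lambda}{2K}\,n\Big).$$

The scheme of Theorem 3.1 attains the leading constant, since $te_t\to K/(1-q^2)$ as $t\to\infty$.

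*Proof.* See Appendix B.4. ∎

**Remark 3.** (Does momentum help?): The variance term $K/\epsilon$ is the one that averaging achieves without momentum [Polyak and Juditsky, 1992]. This agrees with the high-accuracy conclusion of Ganesh et al. [2021]. In the bias term, momentum helps however large $\sigma$ is. For $\gamma=0$ and $\sigma\ge1$, the gap $1-\varrho$ is at least $\sqrt\kappa/16$ times that of (1) or (2) with any constant parameters (Appendix A).

**Remark 4.** (Cost of the iterates): In fixed dimension, adaptive SA has cumulative error $(1+o(1))K\log n$ [Lai and Robbins, 1979; Wei, 1987]. By (iii), this constant is multiplied by exactly $1/(1-q^2)$ in high dimension. For $\gamma=0$ the multiplier is $(\sqrt\kappa+1)^2/(4\sqrt\kappa)$. Ge et al. [2019] showed that SGD must query poor points infinitely often. Part (iii) is a statement of that kind for all algorithms.

The next result uses actual sampling noise. Let the data be $x\sim\mathcal N(0,A)$, with labels $\ell=x^T\theta^*+\mathcal N(0,\varsigma^2)$. At each step the algorithm observes $y_t=B^{-1}\sum_{i\le B}x_i(\ell_i-x_i^T\theta_t)$, computed on a fresh batch.

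**Corollary 3.4.** Let $A$ satisfy Assumption 1 with $\gamma=0$. Let $A^{1/2}\theta^*\sim\mathcal N(0,\Lambda I/d)$ be independent of $A$, and let $d/B\to\sigma^2\in(0,\infty)$. Then Theorems 3.1–3.3 hold with the excess risk $\|A^{1/2}(\theta_t-\theta^*)\|^2$ in place of $\|r_t\|^2$, and with $K_t$ as in Assumption 3 for $K=\sigma^2\varsigma^2$. In particular, the optimal rate of any method that uses mini-batch gradients is

$$\varrho=\lim\frac{q^2B+d}{B+d}.$$

*Proof.* See Appendix B.5. ∎

### 3.4 Worst case over complex eigenvalues

Let $\Sigma\subset\mathbb C\setminus\{0\}$ be compact, convex, symmetric about the real axis, and not a point. There is a unique conformal map $\varphi$ from the unit disc onto $(\mathbb C\cup\{\infty\})\setminus\Sigma$ with $\varphi(0)=\infty$ and $\varphi(q)=0$ for some $q\in(0,1)$. This $q$ is the optimal noiseless convergence factor for $\Sigma$ [Eiermann et al., 1985]. We use it in $\Pi_n$, $\varrho$ and (5).

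**Theorem 3.5.** Suppose Assumption 2 holds.

(i) There are a constant $c_\Sigma>0$ and random real normal matrices with spectrum in $\Sigma$ for which Theorem 3.2 holds, with the right side of (6) multiplied by $c_\Sigma$.

(ii) Suppose Assumption 3 holds with $K=0$, and let $q\ge1/2$ and $\epsilon\le\Lambda$. A linear scheme depending only on $\Sigma$ and $\sigma$ has mean squared residual at most $\epsilon$ after

$$C\,\frac{1+\sigma^2}{1-q}\,\log\frac{C\Lambda}{(1-q)\epsilon}$$

samples. This holds for every $d$ and every normal $A$ with spectrum in $\Sigma$, and $C$ is universal.

(iii) For $\Sigma=\{\lambda:|1-\lambda|\le q\}$, one can take $c_\Sigma=1$. Under Assumption 3, recursion (1) with $\theta_0=0$ and the step-sizes (5) satisfies $\mathbb E\|r_t\|^2\le e_t$ for every $d$ and every $A$ with $\|I-A\|\le q$.

*Proof.* See Appendix B.6. ∎

**Remark 5.** For $q\ge1/2$, $1/\log(1/\varrho)$ is within universal factors of $(1+\sigma^2)/(1-q)$. Hence (i) and (ii) match as $\epsilon\to0$. By (iii), the rate $\varrho$ and the constant $K/(1-q^2)$ are exactly minimax for contractions, so momentum cannot improve either one on that class.

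## 4 Proof Outline

### 4.1 Proof Outline of Theorem 3.1

As $d\to\infty$, the matrix $A$ acts on the Krylov space of a random vector as $(I-qS)(I-(\eta/q)S^*)$, where $S$ is the unilateral shift. The buffer $p_t$ in (4) cancels the second factor exactly, whatever the step-sizes are. What remains is recursion (1) with eigenvalues on the circle $|1-\lambda|=q$. The step-sizes (5) make the error the same at every point of this circle.

### 4.2 Proof Outline of Theorem 3.2

By rotation invariance, any part of a query outside the span of earlier queries and observations points in a random direction. Every run is therefore bounded below by a run of a causal linear scheme. Let $Y$ be the Gram matrix of that scheme's observations, and let $Z$ be the Gram matrix of the vectors $b+M_{t+1}$. Causality forces

$$\det Y=\det\big(q^2Y+(1-q^2)Z\big). \tag{7}$$

The matrix $Z$ is diagonal apart from a rank-one term due to $b$. A small final residual makes this term contribute heavily to the right side of (7). The diagonal of $Y$, which records the signal-to-noise ratios, limits that contribution. This gives (6).

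## 5 Concluding Remarks

For the problems studied here, noise and conditioning interact through the single factor (3). Whether momentum is needed to attain it depends on the spectrum. It is not needed for general contractions. For random least squares, the optimal scheme keeps Polyak's noiseless parameters at every noise level and relaxes the whole update. Retuning the constants in (2) cannot achieve this.

## 6 Future Work

Our limits send $d\to\infty$ first. It remains to describe how the constant in Theorem 3.3(iii) falls to the classical one once $n$ is large enough to learn $A$. The exact worst-case rate for sets other than discs is also open, even for an interval. Finally, our results for temporal difference matrices assume white noise, and Markov sampling would need further ideas.

## References

M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

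M. Celentano, A. Montanari, and Y. Wu. The estimation error of general first order methods. *COLT*, 2020.

S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *J. ACM*, 71(4), 2024.

M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. *COLT*, 2026.

I. Dumitriu and A. Edelman. Matrix models for beta ensembles. *J. Math. Phys.*, 43, 2002.

M. Eiermann, W. Niethammer, and R. S. Varga. A study of semiiterative methods for nonsymmetric systems of linear equations. *Numer. Math.*, 47, 1985.

S. Ganesh, R. Deb, G. Thoppe, and A. Budhiraja. Does momentum help? A sample complexity analysis. arXiv preprint, 2021.

R. Ge, S. M. Kakade, R. Kidambi, and P. Netrapalli. The step decay schedule: A near optimal, geometrically decaying learning rate procedure for least squares. *NeurIPS*, 2019.

P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli, and A. Sidford. Accelerating stochastic gradient descent for least squares regression. *COLT*, 2018.

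R. Kidambi, P. Netrapalli, P. Jain, and S. M. Kakade. On the insufficiency of existing momentum schemes for stochastic optimization. *ICLR*, 2018.

T. Kövari and Ch. Pommerenke. On Faber polynomials and Faber expansions. *Math. Z.*, 99, 1967.

T. L. Lai and H. Robbins. Adaptive design and stochastic approximation. *Ann. Statist.*, 7(6), 1979.

J. Ma and D. Yarats. Quasi-hyperbolic momentum and Adam for deep learning. *ICLR*, 2019.

D. Morwani, A. Meterez, P. Nair, and S. Kakade. Compute efficiency and serial runtime tradeoffs for stochastic momentum methods. arXiv:2606.19179, 2026.

D. Mustafa and K. Glover. *Minimum Entropy $H_\infty$ Control*. Springer, 1990.

C. Paquette and E. Paquette. Dynamics of stochastic momentum methods on large-scale, quadratic models. *NeurIPS*, 2021.

E. Paquette and T. Trogdon. Universality for the conjugate gradient and MINRES algorithms on sample covariance matrices. *Comm. Pure Appl. Math.*, 76, 2023.

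F. Pedregosa and D. Scieur. Acceleration through spectral density estimation. *ICML*, 2020.

B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 4, 1964.

B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 30, 1992.

Ch. Pommerenke. *Univalent Functions*. Vandenhoeck & Ruprecht, 1975.

J. P. M. Schalkwijk and T. Kailath. A coding scheme for additive noise channels with feedback I. *IEEE Trans. Inform. Theory*, 12, 1966.

S. Vaswani, F. Bach, and M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. *AISTATS*, 2019.

C. Z. Wei. Multivariate adaptive stochastic approximation. *Ann. Statist.*, 15(3), 1987.

D. Yarotsky. Corner gradient descent. arXiv:2504.12519, 2025.

K. Yuan, B. Ying, and A. H. Sayed. On the influence of momentum acceleration on online learning. *JMLR*, 17, 2016.

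# Appendix

## A Comparison with the classical heavy ball

**Proposition A.1.** Suppose Assumptions 1–3 hold with $\gamma=K=0$ and $\sigma>0$. Run (2) from $\theta_0=\theta_{-1}=0$ with constant $\alpha>0$ and $\beta\in[0,1)$. If the limiting errors $\varepsilon_t$ are $O(x^t)$ for some $x<1$, then $1-x\le8(1-q)^2/\sigma^2$.

*Proof.* Let $\nu$ be the Marchenko–Pastur law, which has mean $1$ and support $[(1-q)^2,(1+q)^2]$. Define $f_t$ by

$$\sum_tf_t(\lambda)z^t=\frac{\alpha\lambda z}{1-(1+\beta-\alpha\lambda)z+\beta z^2}.$$

By Lemma B.1(b) below, $\varepsilon_0=\Lambda$ and $\varepsilon_t\ge\sigma^2\sum_{s<t}\varepsilon_s\int f_{t-s}^2\,d\nu$. Summing over $t$ gives $\sigma^2\int\sum_tf_t^2\,d\nu<1$. Wherever the inner sum is finite, the variance formula for a second-order autoregression gives

$$\sum_tf_t(\lambda)^2=\frac{\alpha\lambda(1+\beta)}{(1-\beta)(2+2\beta-\alpha\lambda)}\ge\frac{\alpha\lambda}{2(1-\beta)}.$$

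Hence $\alpha/(1-\beta)<2/\sigma^2$.

Let $\mu_\pm$ be the roots of $\mu^2-(1+\beta-\alpha\lambda)\mu+\beta$, with $|\mu_-|\le|\mu_+|$. Since $\int f_t^2\,d\nu=O(x^t)$, we have $|\mu_+|^2\le x$ for $\nu$-almost every $\lambda$. For these $\lambda$,

$$\alpha\lambda=|1-\mu_+||1-\mu_-|\ge(1-\sqrt x)(1-\sqrt\beta)\ge(1-x)(1-\beta)/4.$$

Let $\lambda\downarrow(1-q)^2$. ∎

## B Proof of Main Results

### B.1 Formal runs

Let $\langle\cdot,\cdot\rangle$ be an inner product on the polynomials $\mathbb R[\lambda]$. We say that the random matrices $A$ have this inner product as their *limit* if:

- their law is invariant under orthogonal conjugation;
- $\|A\|$ is bounded in probability;
- $\langle f(A)g,\tilde f(A)g\rangle\to\langle f,\tilde f\rangle$ in probability for all polynomials $f,\tilde f$, where $g\sim\mathcal N(0,I/d)$ is independent of $A$.

In particular, $\|1\|=1$.

Give $\mathbb R[\lambda]^{n+1}$ the sum inner product, and denote its coordinate vectors by $\mathbf b,\boldsymbol\xi_0,\dots,\boldsymbol\xi_{n-1}$. A *formal run* consists of a strictly lower triangular real matrix $H$, indexed by $0,\dots,n$, and levels $K_0,\dots,K_{n-1}\ge0$. In a formal run we set $K_n=0$ and

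$$\mathbf z_t=\sqrt\Lambda\,\mathbf b+\sqrt{K_t}\,\boldsymbol\xi_t,\qquad \mathbf y=(I+\lambda H)^{-1}\mathbf z,\qquad \mathbf r_t=\mathbf y_t-\sqrt{K_t}\,\boldsymbol\xi_t,\qquad\varepsilon_t=\|\mathbf r_t\|^2.$$

Matrices act on the time index. The inverse is a polynomial in $\lambda$ because $H$ is nilpotent.

The vector $\mathbf r_t$ has no $\boldsymbol\xi_s$ coordinate for $s\ge t$, so $\|\mathbf y_t\|^2=K_t+\varepsilon_t$. Its $\mathbf b$ coordinate equals $\sqrt\Lambda$ at $\lambda=0$, so $\varepsilon_t>0$. The Gram matrix of $\mathbf z$ is

$$Z=D+\Lambda\mathbf 1\mathbf 1^T,\qquad D=\operatorname{diag}(K_0,\dots,K_{n-1},0).$$

**Lemma B.1.** Suppose $A$ has a limit and Assumption 2 holds. Fix $n$ and $\delta'>0$.

(a) With probability tending to one, uniformly over algorithms, there is a formal run with the realized levels $K_0,\dots,K_{n-1}$ such that $\|r_t\|^2\ge(1-\delta')\varepsilon_t$ for all $t\le n$.

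(b) Suppose Assumption 3 holds and $\theta=Hy$ for a fixed $H$. Then $\langle r_s,r_t\rangle\to\langle\mathbf r_s,\mathbf r_t\rangle$ in probability, where the formal run has levels $K+\sigma^2\varepsilon_t$ for $t<n$.

*Proof.* See Appendix C.1. ∎

**Lemma B.2.** Under Assumption 1, $A$ has a limit with an orthonormal basis $\pi_0=1,\pi_1,\dots$ in which multiplication by $\lambda$ equals $(I-qS)(I-(\eta/q)S^*)$. Here $S\pi_k=\pi_{k+1}$.

*Proof.* See Appendix C.2. ∎

For this limit, formal runs can be solved explicitly. Let $\tau$ be a formal variable, and put

$$h(\tau)=\frac{\tau}{(1-\tau)(1-\eta\tau)},\qquad \Xi=\sum_{k\ge0}(q\tau)^k\pi_k.$$

Since $S^*\Xi=q\tau\Xi$ and $q\tau S\Xi=\Xi-1$, Lemma B.2 gives $\tau\lambda\Xi=(1-\eta\tau)(1-(1-\tau)\Xi)$. Equivalently, $(1+\lambda h(\tau))^{-1}=(1-\tau)\Xi$.

The series $h$ has a compositional inverse, so every $H$ equals $h(T)$ for a strictly lower triangular $T$. Substituting $T$ for $\tau$ gives

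$$\mathbf y=(I-T)\mathbf x,\qquad \mathbf x=\sum_{k\ge0}q^kT^k\mathbf z\,\pi_k. \tag{8}$$

### B.2 Proof of Theorem 3.1

Let $\Delta_t=y_t+\eta p_t$ and $L_{ts}=\alpha_s1_{\{s<t\}}$. Then (4) reads $\theta=L\Delta$ and $p=L(\Delta-p)$. With $T=(I+L)^{-1}L$, we get

$$p=T\Delta,\qquad \Delta=(I-\eta T)^{-1}y,\qquad L=T(I-T)^{-1}.$$

Thus $\theta=h(T)y$. By Lemma B.1(b), it suffices to study the formal run.

From (8), $\mathbf x=\mathbf z+qST\mathbf x$ and $T\mathbf x=L\mathbf y$. Therefore $\mathbf y=\mathbf z-(I-qS)L\mathbf y$.

Identify $\pi_k$ with the function $w^k$ on the unit circle. This is an isometry into $L^2$ of the uniform measure, and $I-qS$ becomes multiplication by $a=1-qw$. For any step-sizes, we obtain

$$\mathbf r_{t+1}=\mathbf r_t-\alpha_ta\,\mathbf y_t,\qquad |\mathbf r_{t+1}(w)|^2=|1-\alpha_ta|^2|\mathbf r_t(w)|^2+\alpha_t^2|a|^2K_t. \tag{9}$$

We claim that $|\mathbf r_t(w)|^2=e_t$ for all $w$. This holds at $t=0$. If it holds at $t$, then $K_t=k_t$ and $\alpha_t(k_t+e_t)=e_t$. Since $|a|^2-2\operatorname{Re}a=q^2-1$,

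$$|\mathbf r_{t+1}(w)|^2=e_t\big(1-2\alpha_t\operatorname{Re}a+\alpha_t|a|^2\big)=e_t\big(1-(1-q^2)\alpha_t\big)=e_{t+1}. \tag{10}$$

This proves the claim and the first two limits.

For $s\le t$, (9) shows that the pointwise inner product of $\mathbf r_t$ and $\mathbf r_s$ is $e_s\prod_{j=s}^{t-1}(1-\alpha_ja)$. Averaging over the circle evaluates this polynomial at $w=0$, so

$$\langle\mathbf r_t,\mathbf r_s\rangle=e_s\prod_{j=s}^{t-1}(1-\alpha_j).$$

The point $\theta_t+\Delta_t$ has formal residual $\mathbf u_t=(\mathbf r_{t+1}-(1-\alpha_t)\mathbf r_t)/\alpha_t$. By the last display, $\mathbf u_t$ is orthogonal to $\mathbf r_0,\dots,\mathbf r_t$, and

$$\|\mathbf u_t\|^2=\frac{e_{t+1}-(1-\alpha_t)^2e_t}{\alpha_t^2}=c_t.$$

So $\mathbf r_0,\mathbf u_0,\mathbf u_1,\dots$ are orthogonal. The formal residual of $\bar\theta_n$ is $\bar e_n(\mathbf r_0/\Lambda+\sum_t\mathbf u_t/c_t)$, and its squared norm is $\bar e_n$.

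Finally, (5) gives

$$\frac1{e_{t+1}}-\frac1{e_t}=\frac{1-q^2}{k_t+q^2e_t}. \tag{11}$$

Summing, and using $c_t\le(1+q^2)(k_t+q^2e_t)$,

$$\frac{\Lambda/e_n-q^2}{(1-q^2)\Lambda}=\frac1\Lambda+\sum_{t<n}\frac1{k_t+q^2e_t}\le\frac{1+q^2}{\bar e_n}.\qquad∎$$

### B.3 Proof of Theorem 3.2

For a positive definite matrix $Y$, define

$$\operatorname{piv}_t(Y)=\min\{u^TYu:\ u_t=1,\ u_s=0\text{ for }s>t\}.$$

These are its Cholesky pivots. Thus $\det Y=\prod_t\operatorname{piv}_t(Y)$ and $\operatorname{piv}_t(Y)\le Y_{tt}$.

**Lemma B.3.** Let $K_0,\dots,K_{n-1}>0$ and let $T$ be strictly lower triangular. Put

$$V=\sum_{k\ge0}q^{2k}T^kZ(T^k)^T,\qquad Y=(I-T)V(I-T)^T.$$

Then $Y$ is positive definite and satisfies (7). If $\operatorname{piv}_t(Y)\le K_t+\varepsilon_t$ for all $t<n$, then

$$q^2+\frac{(1-q^2)\Lambda}{Y_{nn}}\le\prod_{t<n}\frac{K_t+\varepsilon_t}{K_t+q^2\varepsilon_t}. \tag{12}$$

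*Proof.* See Appendix C.3. ∎

By (8), the Gram matrix of $\mathbf y$ in any formal run is this $Y$. Its diagonal entries are $K_t+\varepsilon_t$. Hence (12) holds with $Y_{nn}=\varepsilon_n$. By continuity in the levels, with $H$ fixed, it also holds when some $K_t$ vanish.

Take the formal run given by Lemma B.1(a). The function $\varepsilon\mapsto(K_t+\varepsilon)/(K_t+q^2\varepsilon)$ is nondecreasing, and multiplying $\varepsilon$ by $c\ge1$ multiplies it by at most $c$. The right side of (12) is therefore at most $(1-\delta')^{-n}\Pi_n$. It follows that

$$\|r_n\|^2\ge\frac{(1-\delta')(1-q^2)\Lambda}{(1-\delta')^{-n}\Pi_n-q^2}.$$

Since $\Pi_n\ge1>q^2$, choosing $\delta'$ small in terms of $n,q,\delta$ gives (6). ∎

### B.4 Proof of Theorem 3.3

Under Assumption 3, each factor of $\Pi_n$ is at most $1/\varrho$, with equality if $K=0$. Part (i) follows from Theorems 3.1 and 3.2.

For the other parts, we work on the event, of probability tending to one, that

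$$\|r_t\|^2\ge\frac{(1-q^2)\Lambda}{2\Pi_t}\quad\text{for all }t\le n. \tag{13}$$

**Part (ii), lower bound.** Put $n_1=\log(\Lambda/K)/\log(1/\varrho)$. In any formal run, $\mathbf r_n=\sqrt\Lambda\,\mathbf b+\sum_{t<n}f_t\mathbf z_t$ for some polynomials $f_t$. Therefore

$$\varepsilon_n=\Lambda\Big\|1+\sum_tf_t\Big\|^2+\sum_tK_t\|f_t\|^2.$$

The triangle inequality gives $1\le\|1+\sum_tf_t\|+\sum_t\|f_t\|$. By Cauchy–Schwarz,

$$\frac1{\varepsilon_n}\le\frac1\Lambda+\sum_{t<n}\frac1{K_t}.$$

By (13), $\|r_t\|^2\ge cK\varrho^{t-n_1}$, so $K/K_t\le\min(1,C\varrho^{n_1-t})$. Hence $K/\varepsilon_n\le(n-n_1)_++O(1)$.

If $n$ samples achieve accuracy $\epsilon$, Lemma B.1(a) with $\delta'\downarrow0$ gives $K/\epsilon\le(n-n_1)_++O(1)$. Also, (13) and $\epsilon\le K$ force $n\ge n_1-O(1)$. Together these give $n\ge n_1+K/\epsilon-O(1)$.

**Part (ii), upper bound.** Put $R=K/\epsilon\ge1$, $\hat e=KR^{-1/3}$ and $\hat k=K+\sigma^2\hat e$. By (11), $x_t=K/e_t$ satisfies

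$$x_{t+1}=x_t\Big(1+\frac{1-q^2}{x_t+\sigma^2+q^2}\Big).$$

While $x_t\le1$, it grows geometrically, so the sum of these $x_t$ is $O(1)$. The multiplier is at least $\varrho^{-1}e^{-Cx_t}$. Thus $x_t$ reaches $1$ within $n_1+O(1)$ steps. After that it increases by at least a constant per step. So $e_s\le\hat e$ at some time $s\le n_1+O(R^{1/3})$.

From time $s$, use the constant step-size $\alpha=\hat e/(\hat k+\hat e)$ for $m\ge R$ steps. The second expression in (9) is nondecreasing in $|\mathbf r_t(w)|^2$ and in $K_t$. The calculation (10) therefore gives $|\mathbf r_t(w)|^2\le\hat e$ and $K_t\le\hat k$ throughout. Summing the first equation in (9),

$$\sum_{t=s}^{s+m-1}\mathbf r_t=\frac{\mathbf r_s-\mathbf r_{s+m}}{\alpha a}-\sum_{t=s}^{s+m-1}\sqrt{K_t}\,\boldsymbol\xi_t.$$

Since $|a|\ge1-q$, the average of these $m$ iterates has a formal residual of norm at most

$$\frac{2\sqrt{\hat e}}{(1-q)\alpha m}+\sqrt{\frac{\hat k}m}\le\sqrt{\frac Km}\,\big(1+CR^{-1/3}\big).$$

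This is less than $\sqrt\epsilon$ for some $m=R+O(R^{2/3})$. Lemma B.1(b) completes the proof.

**Part (iii).** Let $U_t=\exp\big((1-q^2)K^{-1}\sum_{s<t}\|r_s\|^2\big)$. The $s$-th factor of $\Pi_t$ is at most $1+(1-q^2)\|r_s\|^2/K$, so $\Pi_t\le U_t$. By (13),

$$U_{t+1}\ge U_t+\frac{1-q^2}K\,U_t\|r_t\|^2\ge U_t+\frac{(1-q^2)^2\Lambda}{2K}.$$

Summing and taking logarithms gives the lower bound. By (11), $e_t\to0$ and $1/e_{t+1}-1/e_t\to(1-q^2)/K$. This proves the last assertion. ∎

### B.5 Proof of Corollary 3.4

Write $\tilde r=A^{1/2}(\theta^*-\theta_t)$, $s^2=\|\tilde r\|^2+\varsigma^2$ and $x_i=A^{1/2}g_i$. The prediction errors $\rho_i=\ell_i-x_i^T\theta_t$ are $\mathcal N(0,s^2)$. Given $\rho_i$, the vector $g_i$ is normal with mean $\rho_i\tilde r/s^2$ and covariance $I-\tilde r\tilde r^T/s^2$. The observation can therefore be generated as

$$A^{-1/2}y_t=\chi_t\tilde r+\sqrt{\chi_ts^2d/B}\,\big(I-\tilde r\tilde r^T/s^2\big)^{1/2}\xi_t,$$

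where $B\chi_t\sim\chi^2_B$ and $\xi_t\sim\mathcal N(0,I/d)$ are fresh and independent.

With $u=\tilde r/\|\tilde r\|$, the matrix square root is $I-cuu^T$, where $0\le c\le\|\tilde r\|/s$. Since $\chi_t\to1$ and $\langle u,\xi_t\rangle\to0$,

$$A^{-1/2}y_t=a_t\big(\tilde r+\sqrt{K_t'}\,\xi_t\big),\qquad a_t\to1,\qquad \frac{K_t'}{K+\sigma^2\|\tilde r\|^2}\to1.$$

Both limits hold in probability, uniformly over algorithms.

This observation rule commutes with rotations, so the span argument of Appendix C.1 applies. Multiply all vectors there by $A^{-1/2}$. We recover the model of Assumption 2 with levels $K_t'$, with two changes.

First, the observations are rescaled by $a_t$. This changes no span in part (a) of Lemma B.1 and no limit in part (b).

Second, the auxiliary vectors $w_t$ become $A^{-1/2}w_t$. The smallest eigenvalue of $A$ tends to $(1-q)^2$. Their Gram blocks therefore converge to the positive definite form $\int f\tilde f\lambda^{-1}d\nu$, with $\nu$ the Marchenko–Pastur law, and the cross terms still vanish.

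Hence Lemma B.1 holds. The factors $1+o(1)$ in the levels are absorbed in $\delta$, and the proofs above apply. ∎

### B.6 Proof of Theorem 3.5

We use two classical facts.

- For convex $\Sigma$, the function $w^2\varphi'(w)$ is bounded on the disc [Kövari and Pommerenke, 1967]. In particular, $\varphi$ extends continuously to the circle.
- If $f$ is univalent on the disc, $f(0)=0$, and its image is star-shaped about $0$, then $f(w)=f'(0)\,w\exp\big(-2\int\log(1-\bar\zeta w)\,d\mu(\zeta)\big)$ for a probability measure $\mu$ on the circle [Pommerenke, 1975, Chapter 2].

By the symmetry of $\Sigma$, the map $\varphi$ has real coefficients.

**Part (i).** Take a real normal matrix with eigenvalues $\varphi(\zeta)$, $\zeta^d=1$, and conjugate it by a Haar orthogonal matrix. Given $A$, the form $\langle f(A)g,\tilde f(A)g\rangle$ has variance $O(1/d)$, and its mean is a Riemann sum. So $A$ has the limit

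$$\langle f,\tilde f\rangle=\int f(\varphi(\zeta))\,\overline{\tilde f(\varphi(\zeta))}\,dm(\zeta),$$

where $m$ is the uniform measure on the circle.

Define

$$\psi(w)=-\frac{\varphi(w)}{w\varphi'(w)(1-w/q)}.$$

Then $\psi(0)=1$. The function $w\varphi(w)/(1-w/q)$ is continuous and nonzero on the closed disc, so $1/\psi$ is bounded and analytic. Put $c_\Sigma=\|1/\psi\|_\infty^{-2}$.

For bounded analytic $F$ and small $w\ne0$, the residue theorem gives

$$\int\frac{\varphi(w)}{\varphi(w)-\varphi(\zeta)}F(\zeta)\,dm(\zeta)=(1-w/q)\,\psi(w)F(w). \tag{14}$$

Indeed, $dm=d\zeta/(2\pi i\zeta)$, and the pole of $\varphi$ removes the singularity at $\zeta=0$. The only pole is at $\zeta=w$.

Consider a formal run with positive levels. The series $-1/\varphi(q\tau)$ has a simple zero at $0$, so $H$ is its value at some strictly lower triangular $T$. Expand (14) in powers of $w$ and substitute $w=qT$. This gives

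$$\int\mathbf y(\varphi(\zeta))F(\zeta)\,dm(\zeta)=\psi(qT)(I-T)F(qT)\mathbf z.$$

Let $\Gamma$ be the Gram matrix of $\mathbf y$, and let $Y$ be as in Lemma B.3. Taking $F=\zeta^k$ for $k\ge0$, Bessel's inequality gives

$$\big(\psi(qT)\,Y\psi(qT)^T\big)_{tt}\le\Gamma_{tt}=K_t+\varepsilon_t.$$

The matrix $\psi(qT)$ is unit lower triangular, so $\operatorname{piv}_t(Y)\le K_t+\varepsilon_t$.

Taking $F=\zeta^k/\psi$, Bessel's inequality for $\mathbf y_n(\varphi)/\psi$ gives $Y_{nn}\le\varepsilon_n/c_\Sigma$. Now apply (12) and finish as in Appendix B.3.

**Part (ii).** Here $C$ denotes universal constants. For $|z|<1$, set

$$u=\frac{1+z}{1-z},\qquad P=\frac{1+u+u^{2/3}}3,\qquad F(z)=\frac{P-1}{P+1}.$$

Since $\operatorname{Re}u>0$, we have $\operatorname{Re}P\ge(1+|u|)^{2/3}/6$ and $|1+P|\le2(1+|u|)$. Thus $F$ maps the disc into itself, $F(0)=0$, and

$$\frac{|1-F|^4}{(1-|F|^2)^3}=\frac{|1+P|^2}{4(\operatorname{Re}P)^3}\le216.$$

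On $(0,1)$, $F$ increases to $1$ and $1-F(z)\le3(1-z)$. Choose $x$ with $F(x)=q$, so that $1-x\ge(1-q)/3$. Let $\omega(z)=F(xz)$.

On the circle $|z|=x^{-1/2}$, Schwarz's lemma gives $1-|\omega|^2\ge1-x$. Using $|\omega-q|\le|1-\omega|+(1-q)$, we get on this circle

$$|\omega-q|^4\le C(1-|\omega|^2)^3. \tag{15}$$

For $\lambda\in\Sigma$, let $f_\lambda(w)=\lambda/(\lambda-\varphi(w))$. It is univalent, with $f_\lambda(0)=0$ and $f_\lambda(q)=1$. Its image is star-shaped about $0$ because $\Sigma$ is star-shaped about $\lambda$. The representation above, Jensen's inequality and $q\ge1/2$ give

$$|f_\lambda(\omega)|^2\le4\int\frac{|\zeta-q|^4}{|\zeta-\omega|^4}\,d\mu(\zeta)\le C\int\Big(1+\frac{1-|\omega|^2}{|\zeta-\omega|^2}\Big)d\mu(\zeta).$$

The second step uses $|\zeta-q|\le|\zeta-\omega|+|\omega-q|$, then (15), and then $|\zeta-\omega|\ge(1-|\omega|^2)/2$. The last fraction is harmonic in $z$ and equals $1$ at $z=0$. So the mean of $|f_\lambda(\omega(z))|^2$ over $|z|=x^{-1/2}$ is at most a universal constant $C_0$.

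Define $h_j$ by $\sum_{j\ge1}h_jz^j=-1/\varphi(\omega(z))$. The scheme is $\theta_t=\sum_{s<t}h_{t-s}y_s$, where each $y_s$ is the mean of $B=1+\lceil2C_0\sigma^2\rceil$ samples at $\theta_s$. In the eigendirection of $\lambda$, the generating function of the residuals is

$$\frac{1-f_\lambda(\omega(z))}{1-z}\,b-f_\lambda(\omega(z))\sum_tM_{t+1}z^t.$$

The first fraction is analytic for $|z|<1/x$ because $\omega(1)=q$. On $|z|=x^{-1/2}$, we have $|1-z|\ge(1-q)/6$.

The vector $b$ and the noise terms are uncorrelated and isotropic. By Parseval's identity, $W_n=\sum_{t\le n}x^{-t}\,\mathbb E\|r_t\|^2$ satisfies

$$W_n\le\frac{C\Lambda}{(1-q)^2}+\frac{C_0\sigma^2}B\,W_n.$$

The last coefficient is at most $1/2$. Hence $\mathbb E\|r_n\|^2\le C\Lambda(1-q)^{-2}e^{-(1-q)n/3}$ after $nB$ samples, which proves (ii).

**Part (iii).** Here $\varphi(w)=1-q/w$, so $\psi\equiv1$ and $c_\Sigma=1$.

We show by induction that $\mathbb E[r_tr_t^T]\preceq(e_t/d)I$. This holds at $t=0$. If it holds at $t$, then $\mathbb EK_t\le k_t$, and

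$$d\,\mathbb E[r_{t+1}r_{t+1}^T]\preceq e_t(I-\alpha_tA)(I-\alpha_tA)^T+\alpha_t^2k_tAA^T.$$

The right side equals $e_t\big[(1-\alpha_t)I+\alpha_t(I-A)(I-A)^T\big]$, which is at most $e_{t+1}I$. ∎

## C Proof of Auxiliary Lemmas

### C.1 Proof of Lemma B.1

**Reduction to a span.** Let $O$ be an independent Haar orthogonal matrix. Give the algorithm the observations $\hat y_t=O^Ty_t$. When it proposes $\hat\theta_t$, query $\theta_t=O\hat\theta_t$. The algorithm then faces the problem $(O^TAO,O^Tb,O^T\xi)$. By invariance, the joint law of all $\|r_t\|$ and $K_t$ is unchanged.

Condition on $A,b,\xi$ and the seed, and reveal $O$ only as needed. Before step $t$, it is known as an isometry from $\hat E_t=\operatorname{span}(\hat\theta_s,\hat y_s:s<t)$ onto $E_t=\operatorname{span}(\theta_s,y_s:s<t)$. By invariance of Haar measure, it is conditionally a uniform isometry from $\hat E_t^\perp$ onto $E_t^\perp$.

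The component of $\theta_t$ in $E_t^\perp$ therefore has a uniform direction. We can generate it as a multiple of the projection onto $E_t^\perp$ of a fresh $w_t\sim\mathcal N(0,I/d)$. By induction,

$$\theta_t\in\operatorname{span}(y_0,\dots,y_{t-1},w_0,\dots,w_t), \tag{16}$$

where the $w_t$ are i.i.d. and independent of $A,b,\xi$.

**Approximate isometry.** Let $g_1,\dots,g_{2n+2}$ list $b/\sqrt\Lambda$, the $\xi_t$ for $t<n$, and the $w_t$ for $t\le n$. For $i\ne j$, given $A$, the product $\langle A^kg_i,A^lg_j\rangle$ has mean zero and variance at most $\|A\|^{2(k+l)}/d$. For $i=j$, it converges to $\langle\lambda^k,\lambda^l\rangle$.

So the Gram matrix of the vectors $A^kg_i$, $k\le n+1$, converges in probability to a fixed positive definite matrix. With probability tending to one, simultaneously for all polynomials $f_i$ of degree at most $n+1$,

$$\Big\|\sum_if_i(A)g_i\Big\|^2\ge(1-\delta')\sum_i\|f_i\|^2. \tag{17}$$

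This event does not involve the algorithm.

**Conclusion.** Let $H_{ts}$ be the coefficient of $y_s$ in a representation (16). Unrolling the recursion gives $r_t=\sum_if_i(A)g_i$, with degrees at most $n+1$. The polynomials attached to $b/\sqrt\Lambda$ and to the $\xi_s$ are exactly the coordinates of $\mathbf r_t$ in the formal run of $H$. Dropping the other terms on the right of (17) proves (a).

For (b), no $w_t$ occurs and $H$ is fixed. The coefficients of $r_t$ are continuous functions of $K_0,\dots,K_{t-1}$. Convergence of the Gram matrix gives, by induction on $t$, convergence of each $\langle r_s,r_t\rangle$ and then of $K_t$. ∎

### C.2 Proof of Lemma B.2

We adapt the bidiagonalization of Gaussian matrices [Dumitriu and Edelman, 2002]. The matrices

$$G=\frac{X-\gamma X'}{\sqrt{N(1+\gamma^2)}},\qquad G'=\frac{\gamma X+X'}{\sqrt{N(1+\gamma^2)}}$$

are independent, with i.i.d. $\mathcal N(0,1/N)$ entries, and $A=(G+\gamma G')G^T$. Conjugation invariance and boundedness of $\|A\|$ in probability are standard.

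Start from $x_0=g/\|g\|$. We build orthonormal sequences $x_k\in\mathbb R^d$ and $u_k\in\mathbb R^N$ by Gram–Schmidt, repeating two steps:

1. Reveal $G^Tx_k$ and obtain $u_k$ from it.
2. Reveal $Gu_k$ and $G'u_k$, and obtain $x_{k+1}$ from $-(G+\gamma G')u_k$.

At each stage the unrevealed blocks of $G$ and $G'$ remain i.i.d. Gaussian. Below, $o(1)$ means convergence to zero in probability.

The component of $G^Tx_k$ orthogonal to $u_0,\dots,u_{k-1}$ is fresh, and its norm is $1+o(1)$. Since $G^Tx_j\in\operatorname{span}(u_0,\dots,u_j)$,

$$Gu_k=(1+o(1))x_k+v_k,\qquad G'u_k=v_k'.$$

Here $v_k$ and $v_k'$ are fresh independent Gaussian vectors with squared norms $\eta+o(1)$. They are asymptotically orthogonal to each other and to all vectors revealed earlier. Hence $x_{k+1}=-(v_k+\gamma v_k')/q+o(1)$.

It follows that $\langle x_{k+1},Gu_k\rangle\to-\eta/q$ and $\langle x_{k+1},Gu_j\rangle\to0$ for $j<k$. With $u_{-1}=0$, we have shown

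$$G^Tx_k=u_k-\frac\eta q\,u_{k-1}+o(1),\qquad (G+\gamma G')u_k=x_k-qx_{k+1}+o(1).$$

Thus $A$ acts on the $x_k$, up to $o(1)$, as the tridiagonal matrix $J=(I-qS)(I-(\eta/q)S^*)$. Since $\|A\|$ is bounded in probability, $\langle f(A)g,\tilde f(A)g\rangle$ converges to the inner product of the first columns of $f(J)$ and $\tilde f(J)$.

The subdiagonal of $J$ is nonzero. So the map from $f$ to the first column of $f(J)$ is a bijection onto the finitely supported sequences. The preimages $\pi_k$ of the coordinate vectors form the required basis. ∎

### C.3 Proof of Lemma B.3

The matrix $Z$ is positive definite, and hence so are $V$ and $Y$. We have $V=Z+q^2TVT^T$. Expanding both sides shows that

$$(I-q^2T)V(I-q^2T)^T=q^2(I-T)V(I-T)^T+(1-q^2)(V-q^2TVT^T).$$

The right side is $q^2Y+(1-q^2)Z$. Both $I-T$ and $I-q^2T$ have determinant one, so both sides of (7) equal $\det V$.

Let $Q=q^2Y+(1-q^2)D$, so that $q^2Y+(1-q^2)Z=Q+(1-q^2)\Lambda\mathbf 1\mathbf 1^T$. Cauchy–Schwarz gives $\mathbf 1^TQ^{-1}\mathbf 1\ge1/Q_{nn}=1/(q^2Y_{nn})$. By (7) and the rank-one determinant formula,

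$$\frac{\det Y}{\det Q}=1+(1-q^2)\Lambda\,\mathbf 1^TQ^{-1}\mathbf 1\ge1+\frac{(1-q^2)\Lambda}{q^2Y_{nn}}.$$

The definition of the pivots gives $\operatorname{piv}_t(Q)\ge q^2\operatorname{piv}_t(Y)+(1-q^2)K_t$, with $K_n=0$. The function $x\mapsto x/(q^2x+(1-q^2)K_t)$ is nondecreasing. Therefore

$$\frac{\det Y}{\det Q}=\prod_{t\le n}\frac{\operatorname{piv}_t(Y)}{\operatorname{piv}_t(Q)}\le\frac1{q^2}\prod_{t<n}\frac{K_t+\varepsilon_t}{K_t+q^2\varepsilon_t}.$$

Combining the last two displays and multiplying by $q^2$ proves (12). ∎
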